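# Nonnegative Tensor Completion in Polynomial Time under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer optimization can complete a tensor of low nonnegative rank under any sampling distribution, but it requires solving NP-hard problems. This paper shows that polynomial time suffices at every fixed rank and accuracy, even when the order of the tensor grows. For nonnegative rank $k$ and dimensions summing to $\rho$, our algorithm uses $\rho^{O(k\log(2k/\varepsilon))}$ samples and operations. It needs no incoherence, no condition number and no assumption on the sampling distribution. It attains mean squared error $\varepsilon$ under additive, Poisson or multiplicative noise. Under bounded multiplicative noise it also attains relative error $\varepsilon$ on most sampled entries, even when these span an exponentially large range. The dependence on $k$ is nearly optimal: under the noisy XOR hypothesis, polynomial-time completion at constant accuracy has a sample exponent of at least $(k-1)/4$. We also prove an unconditional lower bound for statistical queries.

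## 1 Introduction

A tensor $\varphi\in\mathbb R^{r_1\times\cdots\times r_p}$ of order $p$ has one entry $\varphi_x$ for each index $x\in\mathcal R=[r_1]\times\cdots\times[r_p]$. It has nonnegative rank at most $k$, written $\operatorname{rank}_+(\varphi)\le k$, if
$$
\varphi_x=\sum_{j=1}^k\prod_{i=1}^p\theta^{(i,j)}_{x_i},\qquad \theta^{(i,j)}\in\mathbb R_+^{r_i}. \tag{1}
$$
Such a tensor has exponentially many entries but only $k\rho$ parameters, where $\rho=\sum_i r_i$. In the completion problem we see noisy entries at indices drawn from an unknown distribution, and we must predict the entry at a new index from the same distribution. In applications such as regression with categorical variables, the coordinates of $x$ can be strongly dependent. It is therefore natural to ask for an algorithm that works for every distribution and runs in time polynomial in $\rho$.

### 1.1 Past Approaches to Tensor Completion

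Bugg, Chen and Aswani (2022) replace nonnegative rank by the gauge of a 0-1 polytope. If all entries are at most one and the zero-mean noise is at most $e$ in magnitude, their estimator has risk $e^2+O((k+e)^2\sqrt{\rho/n})$ under any sampling distribution. Computing it is NP-hard. The related estimators for general tensors also lack polynomial-time algorithms (Ghadermarzy et al., 2019; Chen et al., 2024).

Polynomial-time methods mostly assume uniform sampling. They need about $r^{p/2}$ samples when all dimensions equal $r$ (Barak and Moitra, 2016; Montanari and Sun, 2018), or they use side information (Yu and Xi, 2022). Learning mixtures of product distributions is a related problem with a fixed product reference measure (Chen and Moitra, 2019).

Under arbitrary sampling, Aswani (2016) completes positive rank-1 tensors by convex optimization, using that their logarithms are additive. This property is lost at rank two. For bounded nonnegative tensors, polynomial regression (Kalai et al., 2008) has an exponent that grows like $\sqrt p$. The faster agnostic learner of Diakonikolas et al. (2025) for conjunctions is also superpolynomial. With binary factors and no noise, the problem is an instance of learning a function of $k$ conjunctions, which takes polynomial time (Blum and Singh, 1990). For general nonnegative factors and arbitrary sampling, we know of no earlier algorithm polynomial in $\rho$ for any $k\ge2$, even without noise.

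### 1.2 Contributions

This paper gives such an algorithm for every fixed $k$ and accuracy. Theorem 3.2 attains risk $e^2+\varepsilon$, the form of guarantee in Corollary 4.3 of Bugg et al. (2022). Corollary 3.3 bounds the mean squared error, and Theorem 3.5 bounds the relative error of individual entries.

We also determine the sample exponent up to a logarithmic factor. Fix a small constant accuracy. Let $\alpha(k)$ be the infimum of those $\alpha$ such that, for each order $p$, some polynomial-time algorithm gives the guarantee of Theorem 3.5 from $O(r^\alpha)$ samples. For $k\ge4$,
$$
\frac{k-1}{4}\ \le\ \alpha(k)\ \le\ O(k\log k),
$$
where the lower bound assumes the noisy XOR hypothesis (Theorem 4.2).

Our approach is to approximate the tensor by a ratio $P/Q$ of functions with only low-order interactions. The good pairs $(P,Q)$ form a convex set of polynomial dimension, for which noisy samples supply a separation oracle. The main obstacle is that $Q$ can vary over an enormous range, which gives the oracle an enormous variance. Shallow ellipsoid cuts remove this obstacle.

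Several ingredients have precedents.

- Clearing denominators of rational approximations is due to Beigel et al. (1995), and Klivans et al. (2004) used it for learning.
- Our oracle is a regression analogue of the reweighted oracles for halfspaces with Massart noise (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024).
- Our lower bound uses one quadratic for each level of a hidden sum, as do Minsky and Papert (1969) and Tiegel (2024).

## 2 Rational Functions for Nonnegative Tensors

Assume throughout that $\rho\ge2$. Let $\mathcal V_m$ be the span of the functions on $\mathcal R$ that depend on at most $m$ coordinates. The product of a function in $\mathcal V_m$ and one in $\mathcal V_{m'}$ lies in $\mathcal V_{m+m'}$.

Let $f(x)\in\{0,1\}^M$ list the indicators of all assignments to at most $m$ coordinates, including the constant function. These span $\mathcal V_m$, and $M\le(\rho+1)^m$. Put $N=2M$. For $w=(w_P,w_Q)\in\mathbb R^N$, write
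$$
P_w(x)=\langle w_P,f(x)\rangle,\qquad Q_w(x)=\langle w_Q,f(x)\rangle .
$$

### 2.1 Constructing a Rational Approximation

We begin with a classical estimate. Let $S_d(t)=\sum_{i=0}^d t^i/i!$.

**Proposition 2.1** (Cody et al., 1969). *For all $t\ge0$ we have $0\le 1/S_d(t)-\exp(-t)\le2^{-d}$.*

*Proof.* For $l>d$, the coefficient of $t^l/l!$ in $\exp(t)S_d(t)$ is $\sum_{i\le d}\binom li\ge2^d$. Comparing coefficients gives $0\le \exp(t)-S_d(t)\le2^{-d}\exp(t)S_d(t)$. Divide by $\exp(t)S_d(t)$. ∎

Because this holds on the whole half-line, the degree in the next result does not depend on $p$.

**Proposition 2.2.** *Suppose $\operatorname{rank}_+(\varphi)\le k$ and $\varphi\le1$ on a set $\mathcal X\subseteq\mathcal R$. Let $\eta\in(0,1)$ and $m=k\lceil\log_2(2k/\eta)\rceil$. There are $P,Q\in\mathcal V_m$ such that*
$$
Q(x)\ge1,\qquad |P(x)-\varphi_xQ(x)|\le\eta\, Q(x)\qquad\text{for all }x\in\mathcal X. \tag{2}
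$$

*Proof.* Replace the zero factor entries in (1) by a small positive number, and rescale slightly. Since $\mathcal X$ is finite, this gives a tensor $\varphi'$ with positive factors such that $\varphi'\le1$ and $|\varphi'-\varphi|\le\eta/2$ on $\mathcal X$.

Taking logarithms of its factors gives $\varphi'=\sum_{j=1}^k\exp(-\ell_j)$ with $\ell_j\in\mathcal V_1$. Each summand is at most $\varphi'$, so $\ell_j\ge0$ on $\mathcal X$. With $d=m/k$, define
$$
Q=\prod_{j=1}^kS_d(\ell_j),\qquad P=\sum_{j=1}^k\prod_{j'\ne j}S_d(\ell_{j'}).
$$
Both belong to $\mathcal V_m$. On $\mathcal X$ we have $Q\ge1$, and Proposition 2.1 gives $|P/Q-\varphi'|\le k2^{-d}\le\eta/2$. ∎

**Remark 2.3.** Suppose $\varphi$ is a nonnegative combination of $k$ binary rank-1 tensors, as in the experiments of Bugg et al. (2022). Then $m=k$ suffices for every $\eta$. Approximate the $j$-th binary tensor by $1/(1+\Lambda\ell_j)$, where $\ell_j(x)$ counts its factors that vanish at $x$ and $\Lambda$ is large.

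### 2.2 A Convex Surrogate for Nonnegative Rank

The constraints (2) are linear in $(P,Q)$. The coefficients constructed above may be arbitrarily large, because nothing is assumed about $\varphi$ outside $\mathcal X$. A slightly relaxed system, however, contains a simplex of controlled size.

**Proposition 2.4.** *Let $\eta=1/h$ for a positive integer $h$. Suppose $0\le\varphi\le1$ on $\mathcal X$ and (2) has a solution in $\mathcal V_m$. Then there are $w^0,\dots,w^N\in\mathbb R^N$ with the following properties.*

1. *Each has Euclidean norm at most $W=(N(h+2))^{N+1}$.*
2. *Their convex hull has volume $1/N!$.*
3. *Each $w=w^i$ satisfies $Q_w>0$ and $|P_w/Q_w-\varphi|\le3\eta$ on $\mathcal X$.*

*Proof.* Put $a_x=\lfloor h\varphi_x\rfloor$. By (2), the system
$$
Q_w(x)\ge1,\qquad (a_x-1)Q_w(x)\le hP_w(x)\le(a_x+2)Q_w(x)\qquad(x\in\mathcal X)
$$
is feasible. Each of its solutions has $|P_w-\varphi Q_w|\le2\eta Q_w$ on $\mathcal X$.

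The coefficients of the system are integers of magnitude at most $h+2$. A minimal face of a polyhedron is the solution set of some of its constraints taken as equations (Schrijver, 1986, Theorem 8.4). Cramer's rule therefore gives a solution $w'$ whose entries have magnitude at most $(N(h+2))^N$.

Let $w^0=hw'$, so that $Q_{w^0}\ge h$ on $\mathcal X$. For $i\ge1$, obtain $w^i$ by adding the $i$-th unit vector to $w^0$. This does not decrease $Q$, and it changes $P-\varphi Q$ by at most $1\le\eta Q_{w^0}$. This proves property 3. Properties 1 and 2 follow directly from the construction. ∎

## 3 Tensor Completion

We observe independent copies of a triple $(x,y,s)$. Here $x\in\mathcal R$ has an arbitrary distribution with support $\mathcal X$, and $y$ is a noisy value of $\varphi_x$. The number $s$ bounds the noise level. It will usually be a constant or a function of $y$. For a given $b\ge1$, we assume the following.

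**(A1)** $\operatorname{rank}_+(\varphi)\le k$, and $\varphi_x\le1$ for $x\in\mathcal X$.

**(A2)** For every $x\in\mathcal X$,
$$
\mathbb E[(y-\varphi_x)^2\mid x]\le\mathbb E[s\mid x],\qquad \mathbb E[y^4\mid x]\le b^4,\qquad \mathbb E[s^2\mid x]\le b^4 .
$$

For example, if $|y-\varphi_x|\le e$ then we may take $s=e^2$. The noise need not have mean zero, so (A2) also allows entrywise misspecification.

We count arithmetic operations, comparisons and square roots. The ellipsoid updates below have the usual finite-precision implementation (Grötschel et al., 1988, Chapter 3).

### 3.1 Numerical Computation

The algorithm maintains an ellipsoid $\mathcal E=\{w:(w-c)^{\mathsf T}\Sigma^{-1}(w-c)\le1\}$ in $\mathbb R^N$. Write $\|g\|_\Sigma=\sqrt{g^{\mathsf T}\Sigma g}$. We use the standard shallow cut.

**Proposition 3.1.** *For $g\neq0$, one can compute in polynomial time an ellipsoid $\operatorname{cut}(\mathcal E,g)$ that contains*
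$$
\{w\in\mathcal E:\langle g,w-c\rangle\le\|g\|_\Sigma/(2N)\}
$$
*and has volume at most $\exp(-1/(16N))\operatorname{vol}(\mathcal E)$.*

*Proof.* Put $\lambda=1/(2N)\le1/4$. After an affine change of variables, the set is $\{z:\|z\|\le1,\ z_1\le\lambda\}$. Add $\lambda(z_1+1)(z_1-\lambda)\le0$ to $\|z\|^2\le1$ and complete the square. This gives
$$
(1+\lambda)\Big(z_1+\frac{\lambda(1-\lambda)}{2(1+\lambda)}\Big)^2+\sum_{i\ge2}z_i^2\le1+\frac{5\lambda^2}4 .
$$
The squared volume ratio of this ellipsoid to the unit ball is
$$
\frac{(1+5\lambda^2/4)^N}{1+\lambda}\le\exp\Big(\frac{5\lambda}8-\lambda+\frac{\lambda^2}2\Big)\le\exp(-\lambda/4). \qquad ∎
$$

For each index $x$, define nonzero vectors $a_x^+$ and $a_x^-$ by
$$
\langle a_x^+,w\rangle=Q_w(x)+P_w(x),\qquad \langle a_x^-,w\rangle=2Q_w(x)-P_w(x).
$$
Call $x$ *safe* for $\mathcal E$ if $\langle a,c\rangle>\|a\|_\Sigma/(2N)$ for both $a\in\{a_x^+,a_x^-\}$.

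At a safe index, $Q_c(x)>0$ and $P_c(x)/Q_c(x)\in[-1,2]$. Moreover, every $w\in\mathcal E$ has $\langle a,w\rangle\le\langle a,c\rangle+\|a\|_\Sigma\le(2N+1)\langle a,c\rangle$. Adding this inequality for the two choices of $a$ gives
$$
Q_w(x)\le3N\,Q_c(x)\qquad\text{for safe }x\text{ and }w\in\mathcal E. \tag{3}
$$

The ellipsoid defines a tensor $\psi^{\mathcal E}$ with entries in $[-1,2]$. It equals $P_c(x)/Q_c(x)$ at safe indices and zero elsewhere.

Fix an accuracy $\varepsilon$. For an observation with $x$ safe, put $\hat y=\psi^{\mathcal E}_x$ and define the linear function
$$
L(w)=\frac{(y^2-\hat y^2-s-\varepsilon/4)\,Q_w(x)-2(y-\hat y)P_w(x)}{Q_c(x)} .
$$
Set $L=0$ if $x$ is unsafe. For safe $x$ with $Q_w(x)>0$, write $R_w=P_w(x)/Q_w(x)$. Expanding the squares shows that
$$
L(w)=\frac{Q_w(x)}{Q_c(x)}\Big[(y-R_w)^2-(\hat y-R_w)^2-s-\varepsilon/4\Big]. \tag{4}
$$
In particular, $L(c)=(y-\hat y)^2-s-\varepsilon/4$. Thus $L$ is large at the center when the current predictions are poor, while (A2) will make its mean nonpositive at every good approximation. Inequality (3) controls its variance.

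Given $\varepsilon,\delta\in(0,1)$, let $h=\lceil100b/\varepsilon\rceil$ and $\eta=1/h$. Take $m$ from Proposition 2.2 and $W$ from Proposition 2.4, and set
$$
T=\lceil16N^2\ln(2NW)\rceil+1,\qquad \nu=\big\lceil T(N+2)(156Nb^2/\varepsilon)^2/\delta\big\rceil .
$$

> **Algorithm 1.** Start with $\mathcal E$ equal to the ball of radius $W$ about the origin. Repeat the following for at most $T$ rounds.
>
> 1. Draw $\nu$ fresh observations.
> 2. If one of their indices $x$ is unsafe, choose $a\in\{a_x^+,a_x^-\}$ that violates the safety condition. Replace $\mathcal E$ by $\operatorname{cut}(\mathcal E,-a)$ and begin the next round.
> 3. If the sample mean of $(y-\psi_x^{\mathcal E})^2-s$ is at most $\varepsilon/2$, return $\psi^{\mathcal E}$.
> 4. Otherwise write the sample mean of $L(w)$ as $\langle g,w\rangle$, and replace $\mathcal E$ by $\operatorname{cut}(\mathcal E,g)$.
>
> If no round returns a tensor, return zero.

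In Step 4 we have $\langle g,c\rangle>\varepsilon/4$, so $g\ne0$. The output is stored as $(c,\Sigma)$, from which any entry can be computed in time polynomial in $N$.

### 3.2 Statistical Guarantees

**Theorem 3.2.** *Assume (A1) and (A2). Algorithm 1 uses $\rho^{O(k\log(2kb/\varepsilon))}/\delta$ samples and operations. With probability at least $1-\delta$, its output satisfies*
$$
\mathbb E\big((y-\widehat\psi_x)^2\big)\le\mathbb E(s)+\varepsilon .
$$

*Proof.* The cost is $1/\delta$ times a polynomial in $N$ and $b/\varepsilon$. Since $N\le2(\rho+1)^m$ and $m=O(k\log(2kb/\varepsilon))$, it has the stated form.

Let $w^0,\dots,w^N$ be given by Propositions 2.2 and 2.4. They lie in the initial ball. Consider a round at whose start they all lie in $\mathcal E$, and condition on the earlier rounds.

We first bound the mean and variance of $L(w)$ for $w=w^i$. For $x\in\mathcal X$ we have $|R_w-\varphi_x|\le3\eta$ and $|\mathbb E[y-\varphi_x\mid x]|\le2b$. Hence (A2) gives
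$$
\mathbb E[(y-R_w)^2-s\mid x]\le12b\eta+9\eta^2\le\varepsilon/4 .
$$
The factor $Q_w(x)/Q_c(x)$ in (4) is positive and depends only on $x$. Therefore $\mathbb E L(w)\le0$.

Since $R_w$ and $\hat y$ lie in $[-1,2]$, the bracket in (4) has magnitude at most $2y^2+|s|+10$. This quantity has $L^2$ norm at most $13b^2$. By (3), the standard deviation of $L(w)$ is at most $39Nb^2$. The same bound holds for $(y-\psi_x^{\mathcal E})^2-s$.

Apply Chebyshev's inequality to these $N+2$ random variables. With probability at least $1-\delta/T$, all their sample means are within $\varepsilon/4$ of their expectations. Suppose this happens. There are three cases.

- *The round ends in Step 2.* Each $w^i$ has $Q_{w^i}(x)>0$ and $R_{w^i}\in[-1,2]$, so $\langle a,w^i\rangle\ge0$. Hence $\langle-a,w^i-c\rangle\le\langle a,c\rangle\le\|a\|_\Sigma/(2N)$, and the cut retains $w^i$.
- *The round ends in Step 3.* The output satisfies $\mathbb E((y-\widehat\psi_x)^2-s)\le3\varepsilon/4$, as required.
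- *The round ends in Step 4.* Then $\langle g,w^i\rangle\le\varepsilon/4<\langle g,c\rangle$, and the cut retains $w^i$.

By induction and a union bound, with probability at least $1-\delta$ the algorithm either returns a correct answer or makes $T$ cuts that retain every $w^i$. In the second case, the final ellipsoid contains a simplex of volume $1/N!$. But its volume is at most
$$
(2W)^N\exp(-T/(16N))<N^{-N}\le1/N!,
$$
which is a contradiction. ∎

For the usual noise models, the noise level need not be known.

**Corollary 3.3.** *Assume (A1). Suppose $\mathbb E[y\mid x]=\varphi_x$, $\mathbb E[y^4\mid x]\le b^4$, and*
$$
\operatorname{Var}(y\mid x)=\sigma_0+\sigma_1\varphi_x+\sigma_2\varphi_x^2
$$
*for unknown $\sigma_0,\sigma_1,\sigma_2\in[0,b^2]$. From $\rho^{O(k\log(2kb/\varepsilon))}/\delta$ pairs $(x,y)$ and as many operations, one can compute $\widehat\psi$ such that $\mathbb E((\widehat\psi_x-\varphi_x)^2)\le\varepsilon$ with probability at least $1-\delta$.*

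*Proof.* Put $\kappa_i=\sigma_i/(1+\sigma_2)$. A direct calculation gives $\mathbb E[\kappa_0+\kappa_1y+\kappa_2y^2\mid x]=\operatorname{Var}(y\mid x)$. Round each $\kappa_i$ up to a multiple of $\varepsilon/(12b^2)$, and let $s$ be the resulting quadratic in $y$. Then (A2) holds with $3b^2$ in place of $b$, and $\mathbb E(s)\le\mathbb E((y-\varphi_x)^2)+\varepsilon/4$.

There are polynomially many possible rounded triples. Run Algorithm 1 for each, with accuracy $\varepsilon/4$ and failure probability $\delta/2$. All outputs have entries in $[-1,2]$. By Chebyshev's inequality, a fresh sample of polynomial size estimates all their risks to within $\varepsilon/4$, with probability at least $1-\delta/2$.

The output with the smallest estimate has risk at most $\mathbb E((y-\varphi_x)^2)+\varepsilon$. Since $\mathbb E[y\mid x]=\varphi_x$, its excess risk equals its mean squared error. ∎

**Remark 3.4.** The corollary covers noiseless data, independent zero-mean additive or multiplicative noise with a finite fourth moment, and Poisson counts. For the tensors of Remark 2.3 we may take $m=k$. The cost is then $\rho^{O(k)}$ times a fixed polynomial in $b/(\varepsilon\delta)$.

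### 3.3 Relative Error

The entries of a high-order tensor often differ by factors exponential in $p$. An additive guarantee then says little about the smaller entries. We next obtain relative accuracy under bounded multiplicative noise, the model of Aswani (2016). The cost depends only on the logarithm of the range.

**Theorem 3.5.** *Suppose $\operatorname{rank}_+(\varphi)\le k$ and $2^{-B}\le\varphi_x\le2^B$ on $\mathcal X$, for a given integer $B$. Let $y=\xi\varphi_x$, where $1/\mu\le\xi\le\mu$, $\mathbb E[\xi\mid x]=1$, and $\operatorname{Var}(\xi\mid x)$ is an unknown constant. Using*
$$
(\rho+B+\log_2\mu)^{O(k\log(2k\mu/\varepsilon))}\,\delta^{-O(1)}
$$
*samples and operations, one can compute $\widehat\psi$ such that, with probability at least $1-\delta$,*
$$
\Pr_x\big(|\widehat\psi_x-\varphi_x|>\varepsilon\varphi_x\big)\le\varepsilon .
$$

*Proof.* We first learn the order of magnitude of each entry, and then treat it as an extra coordinate. Let $H=B+\lceil2\log_2\mu\rceil$ and $I=\{-H,\dots,H\}$. The tensor $\Phi_{x,j}=2^j\varphi_x$ on $\mathcal R\times I$ has nonnegative rank at most $k$.

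For an observation $(x,y)$, put $J=\lfloor-\log_2(\mu y)\rfloor\in I$. Since $y/\mu\le\varphi_x\le\mu y$,
$$
1/(2\mu^2)<\Phi_{x,J}\le1 .
$$
Apply Proposition 2.2 to $\Phi$ on the set where $\Phi\le1$, with $\eta=1/(16\mu^2)$. Put $F=P-4\eta Q$ and $\Delta=\lceil\log_2(8\mu^2)\rceil$. We have $\Phi_{x,J}>8\eta$, and $\Phi_{x,j}\le2\eta$ for $j\le J-\Delta$. Hence every observation satisfies
$$
F(x,J)>0,\qquad F(x,j)\le0\quad\text{for all } j\in I\text{ with }j\le J-\Delta. \tag{5}
$$

Turn each observation into a labeled example by drawing $j$ uniformly from $I$. If $j\le J-\Delta$, label $f(x,j)$ negative. Otherwise, label $f(x,J)$ positive. By (5), a halfspace classifies all such examples correctly.

Halfspaces on $\{0,1\}^M$ can be learned under any distribution by linear programming, in time polynomial in $M$ and the reciprocals of the error and failure probability (Blumer et al., 1989). Learn one, $\widehat F$, with error $\gamma/|I|$ and failure probability $\delta/3$, where $\gamma$ is chosen below. Each inequality in (5) is tested with probability at least $1/|I|$. So on a new observation, $\widehat F$ satisfies all of (5) with probability at least $1-\gamma$.

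Let $j(x)$ be the least $j\in I$ with $\widehat F(x,j)>0$, or $H$ if there is none. When $\widehat F$ satisfies (5), we have $J-\Delta<j(x)\le J$. Thus the set
$$
\mathcal G=\{x\in\mathcal X:1/(16\mu^4)\le\Phi_{x,j(x)}\le1\}
$$
has probability at least $1-\gamma$.

Membership in $\mathcal G$ depends only on $x$. Conditional on it, the pair $((x,j(x)),2^{j(x)}y)$ therefore satisfies the assumptions of Corollary 3.3 for $\Phi$, with $b=\mu$. Apply that corollary with accuracy $\varepsilon^3/(512\mu^8)$ and failure probability $\delta/3$. Its sample size $n$ does not depend on $\gamma$. Choose $\gamma=\min\{\varepsilon/2,\delta/(3n)\}$, so that $n$ fresh indices all lie in $\mathcal G$ with probability at least $1-\delta/3$.

Let $\widehat\Psi$ be the resulting estimate, and return $\widehat\psi_x=2^{-j(x)}\widehat\Psi_{x,j(x)}$. Given $x\in\mathcal G$, Markov's inequality shows that the relative error exceeds $\varepsilon$ with probability at most $\varepsilon/2$. Adding $\gamma\le\varepsilon/2$ completes the proof. ∎

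## 4 Measures of Complexity

We now show that the exponent must grow linearly in $k$. The reason is that dependent sampling lets a rank-1 tensor compute the exponential of a quadratic.

Let $D=k-1$ and $z=(z_1,\dots,z_D)$, where $z_a\in\{0,1\}^q$. For $u\in[q]^D$, put $t(u)=\sum_a z_a(u_a)$. Consider tensors with $D^2$ modes, indexed by pairs $(a,a')\in[D]^2$. Each mode has index set $[q]^2$, so $r=q^2$. Let $x(u)$ be the index whose $(a,a')$ coordinate is $(u_a,u_{a'})$.

**Proposition 4.1.** *For every $z$ there is a tensor with $\operatorname{rank}_+(\varphi)\le k$ such that $\varphi_{x(u)}=6$ when $t(u)$ is even and $\varphi_{x(u)}=8$ when $t(u)$ is odd.*

*Proof.* For $j=0,\dots,D$, take the rank-1 tensor whose factor in mode $(a,a')$ is
$$
(i,i')\longmapsto 8^{-(z_a(i)-j/D)(z_{a'}(i')-j/D)} .
$$
Its entry at $x(u)$ is $8^{-(t(u)-j)^2}$.

Write the matrix $(8^{-(t-j)^2})_{t,j=0}^D$ as $\mathrm{Id}+E$. The row sums of $E$ are at most $2\sum_{i\ge1}8^{-i}=2/7$. Let $v_t=6$ for even $t$ and $v_t=8$ for odd $t$. The system $(\mathrm{Id}+E)\omega=v$ has a solution with $\|\omega\|_\infty\le8/(1-2/7)=56/5$. Thus $\omega_j\ge6-(2/7)(56/5)>0$ for each $j$. Combine the $k$ rank-1 tensors with the weights $\omega_j$. ∎

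### 4.1 Computational Complexity

Choose $z$ uniformly at random. A *noisy XOR sample* is a pair $(u,\beta)$, where $u$ is uniform in $[q]^D$ and $\beta$ is the parity of $t(u)$, flipped with probability $1/4$.

**Noisy XOR hypothesis.** For fixed $D\ge3$ and $\gamma>0$, no algorithm running in time polynomial in $q$ distinguishes, with constant advantage, $q^{D/2-\gamma}$ noisy XOR samples from samples in which $\beta$ is an independent uniform bit.

This is the partite form of a standard assumption (Feige, 2002; Alekhnovich, 2003), supported by sum-of-squares lower bounds (Kothari et al., 2017). It follows from the usual form by splitting the variables into $D$ blocks and keeping the equations with one variable in each block.

**Theorem 4.2.** *Assume the noisy XOR hypothesis. Fix $k\ge4$, $p\ge(k-1)^2$ and $\gamma>0$. For order-$p$ tensors with all dimensions $r$, no polynomial-time algorithm using $O(r^{(k-1)/4-\gamma})$ samples attains, with probability $3/4$, either of the following:*

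1. *the guarantee of Theorem 3.5 with $\varepsilon=1/10$, $\mu=2$ and $B=3$;*
2. *the guarantee of Corollary 3.3 with $\varepsilon=1/1000$ and $b=2$.*

*Proof.* Use the tensor of Proposition 4.1, adding modes with constant factors if $p>D^2$. The map $u\mapsto x(u)$ does not depend on $z$.

For the first guarantee, map $(u,\beta)$ to $(x(u),y)$ with $y=5+4\beta+\beta\zeta$. Here $\zeta$ is independent, equals each of $\pm3$ with probability $14/33$, and is zero otherwise. For noisy XOR samples, $y$ has conditional mean $6$ and variance $54/11$ when $t(u)$ is even. It has conditional mean $8$ and variance $96/11$ when $t(u)$ is odd. Thus $y/\varphi_x$ has conditional mean $1$ and variance $3/22$, and it lies in $[1/2,2]$. The assumptions of Theorem 3.5 hold. Comparing a successful output with $7$ predicts the parity of $t(u)$ with probability at least $0.9$.

For the second guarantee, use the tensor $\varphi/8$ and $y=(5+4\beta)/8$, which has constant conditional variance. By Markov's inequality, comparing a successful output with $7/8$ predicts the parity with probability at least $1-64/1000>0.9$.

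In either case, a successful output agrees with the bit $\beta$ of a fresh noisy XOR sample with probability at least $0.7$. When the bits are independent, every predictor agrees with probability $1/2$. Run the algorithm up to its time bound and test it on a constant number of held-out samples. This distinguishes the two cases with constant advantage, using $O(q^{D/2-2\gamma})+O(1)$ samples, contrary to the hypothesis. ∎

**Remark 4.3.** The obstacle is computational, since exhaustive search over $z$ needs only $O(Dq)$ samples. Also, positive entries cannot replace nonnegative factors in Section 3. The tensor $7-(-1)^{t(u)}$ on $[q]^D$ has positive entries and ordinary rank at most two. Taking $D=p$ and $q=r$, the same reduction shows that it needs $r^{p/2-o(1)}$ samples, which is the barrier of Barak and Moitra (2016).

Assumption (A2) bounds the noise at every index. An argument of Daniely (2016) for halfspaces adapts to show that a bound on average would not suffice.

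**Proposition 4.4.** *Assume the noisy XOR hypothesis. For every $\alpha$ there is an order $p$ such that no polynomial-time algorithm with $O(r^\alpha)$ samples attains*
$$
\mathbb E((y-\widehat\psi_x)^2)\le\mathbb E((y-\varphi_x)^2)+0.01
$$
*with probability $3/4$ for all data with $y\in\{0,1\}$ and all $\varphi$ satisfying (A1) with $k=1$.*

*Proof.* Now let $D$ be a large constant. Put $G(t)=\prod_j(t-j)^2$, with the product over odd $j$ such that $|j-D/2|\le2\sqrt D$. Its degree $l$ is at most $4\sqrt D+2$. Hence $G(t(u))$ is a sum of functions of $l$ coordinates of $u$.

Use one mode of dimension $r=q^l$ for each $l$-subset of $[D]$, recording $u$ on that subset. Then $\frac34\,2^{-G(t(u))}$ is the restriction of a nonnegative rank-1 tensor to the sampled indices. It equals $3/4$ at the roots of $G$ and lies in $[0,3/8]$ elsewhere.

With probability $1-o(1)$ over $z$, the law of $t(u)$ is within $o(1)$ of $\mathrm{Bin}(D,1/2)$. By Hoeffding's inequality, the risk of this tensor for $y=\beta$ is then at most
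$$
\tfrac3{16}+\tfrac1{32}+2\exp(-8)+o(1)<0.22 .
$$
For independent bits, every predictor has risk at least $1/4$. Clipping the output to $[0,1]$ and estimating its risk therefore distinguishes the two cases with $O(q^{l\alpha})$ samples. This contradicts the hypothesis once $l\alpha<D/2-1$. ∎

### 4.2 Statistical Query Complexity

A statistical query algorithm accesses the data only by choosing functions $g(x,y)\in[-1,1]$ and receiving their expectations to within a tolerance $\tau$. For these algorithms no hypothesis is needed. We use the orthogonality argument of Blum et al. (1994).

**Proposition 4.5.** *Fix $k\ge2$. Suppose an algorithm with $K$ queries of tolerance $\tau$ attains the guarantee of Theorem 3.5 on noiseless data, with $\varepsilon=1/10$ and probability $3/4$.*

1. *If $p=(k-1)^2$ and $r$ is a power of four, then $K/\tau^2+1\ge\frac34r^{(k-1)/2}$.*
2. *If $r=4$ and $p$ is a square, then $K/\tau^2+1\ge\frac34\binom{\sqrt p}{k-1}$.*

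*Proof.* For the first part, identify $[q]$ with a vector space over $\mathbb F_2$, and let each $z_a$ in Proposition 4.1 range over the linear functions. For the second, sample $\sqrt p$ uniform bits and give each ordered pair of bits a mode. Apply Proposition 4.1 to the sum of any $k-1$ bits, with constant factors in the other modes.

In each case we obtain tensors equal to $7-\chi$ on the support of a common sampling distribution, where the functions $\chi$ are $\pm1$-valued and orthonormal. Their number $A$ is $r^{(k-1)/2}$ in the first case and $\binom{\sqrt p}{k-1}$ in the second.

Write a query as $g(x,7-\chi)=g_0(x)+g_1(x)\chi$, where $|g_1|\le1$. Let the oracle answer $\mathbb Eg_0$ whenever this is permitted. By Bessel's inequality, it is permitted for all but $\tau^{-2}$ choices of $\chi$.

Fix the random bits of the algorithm. It then produces the same output for all but $K/\tau^2$ choices of $\chi$. Success requires $\operatorname{sign}(7-\widehat\psi)$ to have correlation at least $0.8$ with $\chi$. For a fixed output, Bessel's inequality allows this for at most one $\chi$. So the success probability for a uniformly random $\chi$ is at most $(K/\tau^2+1)/A$. ∎

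## 5 Conclusion

Tensors of fixed nonnegative rank can be completed to any fixed accuracy in time polynomial in their dimensions and order, under every sampling distribution. Assuming the noisy XOR hypothesis, the best sample exponent is linear in the rank, up to a logarithmic factor.

The results have limits. The polynomials are large, and the output is a rational function instead of a low-rank decomposition. We do not know whether $\varepsilon$ can be removed from the exponent for general factors. For zero-mean noise with an arbitrary variance profile, Theorem 3.2 compares the risk with the largest conditional variance, so it does not give vanishing mean squared error. Finally, the tensors of Proposition 4.1 have unobserved entries as large as $2^{O(k^2)}$. If all entries must be at most one, the additive lower bound holds at accuracy $2^{-O(k^2)}$, and the best exponent at an accuracy independent of $k$ remains open.
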